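# Fitting Is No Harder than Evaluating — Polyharmonic Spline Discriminators in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal discriminator of a least-squares GAN with a higher-order gradient penalty is a polyharmonic spline, whose weights solve a dense, ill-conditioned linear system. We prove that solving this system is essentially no harder than evaluating a spline with known weights. The result holds for every fixed spline order and polynomial degree, any $N$ distinct centers in $\mathbb R^n$, and any regularization weight, including zero. A randomized algorithm finds the weights from kernel sums of total size $N$, up to a factor that is polynomial in $n$ and polylogarithmic in $N$, the spread of the centers and the accuracy. The discriminator can therefore be computed to high accuracy in nearly quadratic time in any dimension, which is optimal under the orthogonal vectors conjecture. For data of bounded intrinsic dimension and polynomial spread in ambient dimension $N^{o(1)}$, the time is $N^{1+o(1)}$. For arbitrary data and moderate accuracy, the dependence on $N$ is $N^{1.69}$. The main tool is a random tree of overlapping cells that preserves the Beppo-Levi energy in expectation.

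## 1 Introduction

A generative adversarial network (GAN) trains a generator against a discriminator that separates generated samples from data (Goodfellow et al., 2014). The discriminator is usually a partly optimized neural network. For some regularized losses, the exact optimum has a closed form, and its use is limited by the cost of computing it.

**Polyharmonic Splines and GANs**: Asokan & Seelamantula (2023) penalize the $m$-th order gradients of the discriminator. With the least-squares loss (Poly-LSGAN), the optimum on $N$ samples is the polyharmonic spline of Duchon (1977). They report that solving for its weights takes cubic time. They also find that the polynomial block of the system loses rank on images, which they attribute to the manifold structure of the data. They therefore turn to the Wasserstein loss (Poly-WGAN), where the weights are known and only a kernel sum has to be evaluated. Better algorithms in high dimensions are left as a direction for research.

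**Fast Evaluation and Fast Fitting**: The same gap runs through the literature on radial basis functions. In low dimensions, multipole methods evaluate kernel sums in nearly linear time (Greengard & Rokhlin, 1987). Fitting is done by preconditioned iterations (Beatson et al., 2000; Faul et al., 2005; Geoga & O'Neil, 2026), whose small iteration counts are observed experimentally. Schäfer et al. (2021) prove nearly linear complexity for Green's function kernels in fixed dimension, with homogeneously distributed points.

### 1.1 Our Motivation

The samples seen by a discriminator are high-dimensional and far from homogeneous. Generated samples also approach real ones during training. The known bounds for plain iterative methods grow polynomially with the *spread* $\Delta$, the ratio of the largest to the smallest distance between centers. Even evenly spaced samples of a $d$-dimensional manifold have $\Delta\gtrsim N^{1/d}$. Multilevel methods avoid this loss, but their constants grow exponentially with the dimension. For general centers in high dimensions, we know of no earlier bound better than dense elimination.

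**Is fitting a polyharmonic spline inherently more expensive than evaluating one? Does manifold structure make the fit harder or easier?**

### 1.2 The Proposed Approach

We reduce fitting to evaluation with no assumption on the geometry of the centers (Theorem 2.1). The reduction has three parts.

1. We cut space recursively along soft random hyperplanes. On average, the resulting pieces of a spline have little more energy than the spline itself. This gives a random preconditioner.
2. We invert the preconditioner by a randomized Kaczmarz iteration. Its search directions are built from the leaves upward and have nearly linear total support.
3. We batch the sequential Kaczmarz steps dyadically, so that the kernel is accessed only through sums of nearly linear total size.

Section 3 derives running times from the reduction, and Section 4 describes the construction. Proofs and further credits are in the appendices.

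## 2 Fitting Polyharmonic Splines by Evaluation

Fix a real spline order $k>0$ and an integer $p\ge\lfloor k/2\rfloor$. Let $\mathcal P$ be the space of polynomials of degree at most $p$ on $\mathbb R^n$, of dimension $L=\binom{n+p}{p}$. Define

$$\varphi(x)=(-1)^{\lfloor k/2\rfloor+1}\begin{cases}|x|^k\ln|x|&\text{if $k$ is an even integer},\\ |x|^k&\text{otherwise.}\end{cases}$$

Given centers $X=\{c_1,\dots,c_N\}$, labels $y\in\mathbb R^N$ and $\lambda\ge0$, the spline $D^*=\sum_iw_i^*\varphi(\cdot-c_i)+P^*$, with $P^*\in\mathcal P$, is defined by

$$D^*(c_i)+\lambda w_i^*=y_i\quad(1\le i\le N),\qquad \sum_iw^*_iP(c_i)=0\quad(P\in\mathcal P).\tag{1}$$

For $k=2m-n$ and $p=m-1$, this is the Poly-LSGAN system. In high dimensions that choice makes $L$ exponential in $n$. One then keeps a fixed degree $p$, as Asokan & Seelamantula do on images. For $k<2$ we may take $p=0$ and $L=1$.

A *charge* is a finite sum $u=\sum_iu_i\delta_{x_i}$. We write $u(f)=\sum_iu_if(x_i)$, and $|u|_1,|u|_2$ for the norms of its weights. A charge is *neutral* if it annihilates $\mathcal P$. On neutral charges,

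$$\langle u,v\rangle=\sum_{i,j}u_iv_j\,\varphi(x_i-x'_j),\qquad\|u\|^2=\langle u,u\rangle$$

is an inner product. When $k=2m-n$, the quantity $\|u\|^2$ is a constant multiple of the Beppo-Levi energy $\int_{\mathbb R^n}|\nabla^m(\varphi*u)|^2$.

Let $W\subset\mathbb R^N$ be the space of neutral charges on $X$, and put $\langle u,v\rangle_\lambda=\langle u,v\rangle+\lambda\,u\cdot v$. Then (1) is equivalent to

$$w^*\in W,\qquad\langle w^*,v\rangle_\lambda=v\cdot y\quad\text{for all }v\in W.\tag{2}$$

In particular, the weights are unique whatever the rank of the polynomial block.

We scale the centers so that $1\le|c_i-c_j|\le\Delta$ for $i\ne j$, with $\Delta$ known. Let $N,\Delta\ge2$ and $0<\varepsilon<1/2$, and set

$$H=\ln(nN\Delta/\varepsilon).$$

Constants $C$ depend only on $k$ and $p$. **The symbol $\kappa$ denotes a factor of the form $(LH)^C$**, which may change from line to line. For $p=0$ it is polylogarithmic in all parameters. We count exact operations on real numbers, including elementary functions and random draws.

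An **$\eta$-evaluation** receives neutral charges $u,v_1,\dots,v_r$. It returns each $\langle u,v_i\rangle$ with error at most

$$\eta\left(\|u\|\,\|v_i\|+N^{-1}|u|_1|v_i|_1\right).$$

Its *size* is the total number of atoms in the input. Computing the spline $\varphi*u$ at the atoms of the $v_i$ is one way to carry it out.

**Theorem 2.1.** *There is a randomized algorithm that, for any $X$, $y$ and $\lambda\ge0$, approximates the **optimal discriminator weights** by some $w\in W$ with*

$$\|w-w^*\|_\lambda\le\varepsilon\,\|w^*\|_\lambda\tag{3}$$

*with probability at least $0.9$. It uses $\eta$-evaluations of **total size at most $\kappa N$**, where $\eta=\varepsilon/(\kappa\sqrt N)$, and $\kappa nN$ further operations.*

*Each evaluated charge has at most $N+L$ atoms. All atoms lie in $\kappa$ known translates of $X$, whose union has diameter at most $C\Delta$.*

The proof is given in Appendices C and D. For $\lambda=0$ and $k=2m-n$, the bound (3) is a relative error bound in the Beppo-Levi seminorm.

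## 3 The Cost of the Optimal Discriminator

### 3.1 Upper and Lower Bounds

The set $X$ has *doubling dimension* at most $d$ if each of its balls is covered by $2^d$ balls of half the radius. Samples from a fixed compact manifold have bounded doubling dimension. Let $\omega>2$ be any number such that $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations. One may take $\omega=2.372$ (Alman et al., 2025).

**Theorem 3.1.** *Weights satisfying (3) can be computed with probability at least $2/3$ in the following numbers of operations.*

*(a) For **arbitrary centers**: $\ \kappa\,nN^2$.*

*(b) For **centers of doubling dimension at most $d$**, where $d\ge1$ is given:*

$$\kappa\,nN\cdot H^{Cd}\exp\!\big(C\sqrt{dH\ln(2n)}\big).$$

*This is $N^{1+o(1)}$ if $d$ is fixed, $n=N^{o(1)}$ and $\Delta/\varepsilon\le N^{O(1)}$. If $n$ is fixed, $NH^{O(1)}$ operations suffice.*

*(c) For **arbitrary centers at moderate accuracy**: $\ \kappa\,n^\omega\varepsilon^{1-\omega}N^{(\omega+1)/2}$. For $\omega=2.372$, the exponent of $N$ is $1.686$.*

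Each part follows by supplying Theorem 2.1 with an evaluation routine (Appendix E).

The exponent in (a) is optimal under a standard hypothesis. The *orthogonal vectors conjecture* states that for every $\gamma>0$ there is a $c$ such that no randomized $O(N^{2-\gamma})$-time algorithm decides whether two sets of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$ contain an orthogonal pair. It follows from the randomized strong exponential time hypothesis (Williams, 2005). We assume it in the model of computation being used.

**Theorem 3.2.** *Under the orthogonal vectors conjecture, **quadratic time is necessary at high accuracy**. For no $k$, $p$ and $\gamma>0$ can (3) be achieved on all inputs, with probability $2/3$, in $N^{2-\gamma}(nH)^{O(1)}$ operations.*

The proof, in Appendix F, reduces evaluation back to fitting. Its instances have $\lambda>0$.

### 3.2 Practical Considerations

The polynomial part is recovered cheaply. Among any $N$ vectors in $\mathbb R^L$, one can find in $NL^{O(1)}$ operations an independent subset that expresses all of them with coefficients in $[-2,2]$ (Awerbuch & Kleinberg, 2008). Apply this to the functionals $P\mapsto P(c_i)$. Then choose $P\in\mathcal P$ so that the first equation of (1), with weights $w$, is exact at the selected centers.

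The residual at any $c_i$ then equals $\langle w^*-w,v_i\rangle_\lambda$ for some $v_i\in W$ with $|v_i|_1\le2L+1$. By (2), (3) and (10) below, it is at most $\kappa\Delta^{k/2}\varepsilon|y|_2$. So (a) and (b) also give small pointwise residuals.

## 4 Interpreting the Reduction

The preconditioner is a sum of local energies over a random tree.

**The tree.** Put

$$h=\lceil10\ln(4N)\rceil,\qquad J=h(\lfloor\log_2\Delta\rfloor+1),\qquad s_j=\Delta\,2^{-\lfloor j/h\rfloor},$$

so that $1/2\le s_J<1$. Let $\tau=1/(16J)$. Choose a $1$-periodic $C^{p+2}$ function $\sigma_0:\mathbb R\to[0,1]$ that equals $1$ on $[\tau,\frac12-\tau]$, vanishes on $[\frac12+\tau,1-\tau]$, and satisfies $|\sigma_0^{(p+2)}|\le CJ^{p+2}$. Put $\sigma_1=1-\sigma_0$.

Draw independent $\gamma_j\sim\mathcal N(0,I_n)$ and $\vartheta_j\sim\mathrm{Unif}[0,1)$. For a binary word $a$ of length $j\le J$, define

$$\phi_a(x)=\prod_{i\le j}\sigma_{a_i}\!\left(\gamma_i\cdot x/s_i+\vartheta_i\right),\qquad X_a=\{c\in X:\phi_a(c)>0\},\qquad s_a=s_j.$$

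The *nodes* are the words with $X_a\neq\emptyset$. The root $o$ is the empty word, and the leaves have length $J$. We have $\phi_a=\phi_{a0}+\phi_{a1}$, and a center may belong to both children. Terms that refer to a missing child are zero.

Pick an anchor $x_a\in X_a$ for each node. Call the tree *good* if $\sum_{\text{leaves }b}|X_b|\le20N$ and every $X_a$ lies within distance $s_a$ of $x_a$. Each leaf of a good tree holds exactly one center.

**Local energies.** The $L$ points $x_a+s_a\beta$, with $\beta\in\mathbb N_0^n$ and $|\beta|_1\le p$, are unisolvent for $\mathcal P$. Let $\Pi_au$ be the unique charge on these points for which $u-\Pi_au$ is neutral. Define

$$K_a(u)=\|u-\Pi_au\|^2+s_a^k\,|\Pi_au|_2^2.$$

**The preconditioner.** Let $V_a$ be the space of vectors indexed by the leaves below $a$. For $u\in V_a$, let $u_b$ be its restriction to the leaves below $b$. Let $\bar u$ be the charge that places each entry of $u$ at the center held by that leaf. Put $W_a=\{u\in V_a:\bar u\text{ is neutral}\}$, and

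$$\|u\|_a^2=F_a(u,u)=\sum_{b\text{ at or below }a}K_b(\bar u_b)+\lambda\sum_{\text{leaves }b}\mu_bu_b^2.\tag{4}$$

Here $\mu_b$ is the number of leaves that hold the same center as $b$. The *lift* $\iota w\in W_o$ of $w\in W$ has entry $\phi_b(c_i)w_i$ at a leaf $b$ holding $c_i$. Thus $\overline{(\iota w)_a}=\phi_aw$.

**Theorem 4.1.** *The tree is good with probability at least $3/4$. On a good tree, the **tree energy** has the following properties, with $\Gamma=CL^5$.*

1. *$\|\bar u\|_\lambda\le\|u\|_o$ for $u\in W_o$.*
2. *$\|u_{a0}\|_{a0}^2+\|u_{a1}\|_{a1}^2\le\|u\|_a^2\le\Gamma\big(\|u_{a0}\|_{a0}^2+\|u_{a1}\|_{a1}^2\big)$ for every internal node $a$ and $u\in V_a$.*
3. *$\|u\|_a^2\le(J+1)\|u\|_b^2$ for $b$ below $a$ and $u\in W_b$.*

*Moreover, there is $\kappa_0=(LH)^C$ such that for every fixed $w\in W$,*

$$\mathbb E\big[\|\iota w\|_o^2\ \big|\ \text{good}\big]\le\kappa_0\|w\|_\lambda^2.\tag{5}$$

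The form of the polyharmonic kernel matters most in (5). The kernel is a mixture of Gaussians $e^{-t|x|^2}$ with a power-law weight in $t$. After averaging over the tree, cutting a charge into pieces only shifts $t$, and a power law is stable under such shifts. No count of neighbouring cells enters, so nothing grows exponentially with $n$.

**Theorem 4.2.** *Fix a good tree and $w\in W$, and let $\delta=\varepsilon/(400\kappa_0)$. Define the **preconditioned correction** $u^*\in W_o$ by*

$$F_o(u^*,v)=\langle w^*-w,\bar v\rangle_\lambda\quad\text{for all }v\in W_o.\tag{6}$$

*With probability at least $1-\delta$, one can compute $u\in W_o$ with*

$$\|u-u^*\|_o\le\delta\big(\|w^*-w\|_\lambda+\|w\|_\lambda\big).$$

*In expectation, this takes $\eta$-evaluations of total size $\kappa N$, with $\eta=\varepsilon/(\kappa\sqrt N)$, and $\kappa nN$ further operations.*

The algorithm of Theorem 2.1 starts from $w=0$. In each round it draws a fresh good tree and replaces $w$ by $w+\bar u$.

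A rank-deficient polynomial block only lowers the dimension of the quotients $V_a/W_a$, which causes no difficulty. Low intrinsic dimension makes the evaluations cheap. Manifold structure therefore helps the computation.

## 5 Discussion and Conclusions

Up to the factor $\kappa$, the interpolating discriminator of Poly-LSGAN needs only kernel sums of the kind used in Poly-WGAN, of the same total size. This holds for all configurations of centers and without regularization. Conditionally, it settles the worst-case exponent of $N$ at high accuracy. It also gives an almost linear algorithm under the manifold hypothesis.

The results are operation counts in exact arithmetic, and we have not analysed rounding errors. The exponents in $\kappa$ are large, and we make no claim about practical speed. Reducing them, extending the reduction to Matérn kernels, and proving Theorem 3.2 with $\lambda=0$ are natural next steps.

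## References

- Ahle, Kapralov, Knudsen, Pagh, Velingker, Woodruff, Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
- Alman, Chu, Schild, Song. Algorithms and hardness for linear algebra on geometric graphs. *FOCS*, 2020.
- Alman, Duan, Vassilevska Williams, Xu, Xu, Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.
- Angleitner, Faustmann, Melenk. $\mathcal H$-inverses for RBF interpolation. arXiv:2109.05763, 2021.
- Asokan, Seelamantula. Data interpolants – that's what discriminators in higher-order gradient-regularized GANs are. arXiv:2306.00785, 2023.
- Awerbuch, Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- Backurs, Indyk, Schmidt. On the fine-grained complexity of empirical risk minimization. *NeurIPS*, 2017.
- Beatson, Light, Billings. Fast solution of the radial basis function interpolation equations. *SIAM J. Sci. Comput.*, 2000.
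- Charikar, Chen, Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- Cohen, Kyng, Pachocki, Peng, Rao. Preconditioning in expectation. arXiv:1401.6236, 2014.
- Datar, Immorlica, Indyk, Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. *SoCG*, 2004.
- Dereziński, Musco, Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. *SODA*, 2025.
- Duchon. Splines minimizing rotation-invariant semi-norms in Sobolev spaces. *Lecture Notes in Math.* 571, 1977.
- Faul, Goodsell, Powell. A Krylov subspace algorithm for multiquadric interpolation in many dimensions. *IMA J. Numer. Anal.*, 2005.
- Geoga, O'Neil. Linear-cost polyharmonic spline interpolation of arbitrary degree. arXiv:2608.11462, 2026.
- Goodfellow et al. Generative adversarial nets. *NeurIPS*, 2014.
- Greengard, Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 1987.
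- Hairer, Lubich, Schlichte. Fast numerical solution of nonlinear Volterra convolution equations. *SIAM J. Sci. Stat. Comput.*, 1985.
- Harbrecht, Multerer. Samplets: construction and scattered data compression. *J. Comput. Phys.*, 2022.
- Indyk, Kapralov, Sheth, Wagner. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. *ICLR*, 2025.
- Karppa, Kaski, Kohonen. A faster subquadratic algorithm for finding outlier correlations. *ACM Trans. Algorithms*, 2018.
- Kelner, Orecchia, Sidford, Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. *STOC*, 2013.
- Krauthgamer, Lee. Navigating nets. *SODA*, 2004.
- Lee, Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 2005.
- Liu, Moore, Gray, Yang. An investigation of practical approximate nearest neighbor algorithms. *NeurIPS*, 2004.
- Lubich, Oseledets, Vandereycken. Time integration of tensor trains. *SIAM J. Numer. Anal.*, 2015.
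- Micchelli. Interpolation of scattered data: distance matrices and conditionally positive definite functions. *Constr. Approx.*, 1986.
- Owhadi. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Rev.*, 2017.
- Schäfer, Sullivan, Owhadi. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.*, 2021.
- Strohmer, Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.
- Trefethen, Weideman. The exponentially convergent trapezoidal rule. *SIAM Rev.*, 2014.
- Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.
- Yang, Duraiswami, Gumerov, Davis. Improved fast Gauss transform and efficient kernel density estimation. *ICCV*, 2003.

# Appendix

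## A Mathematical Preliminaries

For charges $u,v$, let $Q_t(u,v)=\sum_{i,j}u_iv_je^{-t|x_i-x'_j|^2}$ and $Q_t(u)=Q_t(u,u)$. Expanding $e^{2t\,x\cdot x'}$ gives, for $t>0$,

$$Q_t(u)=\sum_{\beta\in\mathbb N_0^n}\frac{(2t)^{|\beta|_1}}{\beta!}\,u\big(x^\beta e^{-t|x|^2}\big)^2\ge0.\tag{7}$$

Suppose $u$ and $v$ are neutral. Then $\sum u_iv_j|x_i-x'_j|^{2l}=0$ for $l\le p$, since each monomial has degree at most $p$ in one of the two variables. If all atoms lie in a set of diameter $\rho$, Taylor's formula therefore gives

$$|Q_t(u,v)|\le|u|_1|v|_1\min(1,|t|\rho^2)^{p+1}\qquad(\operatorname{Re}t\ge0).\tag{8}$$

The classical representation of $\varphi$ (Micchelli, 1986) states that, for neutral charges,

$$\langle u,v\rangle=C_k\int_0^\infty Q_t(u,v)\,t^{-1-k/2}\,dt,\tag{9}$$

where $C_k>0$ does not depend on $n$.

For $w$ supported on $X$ and $t\ge\ln(2N)$, diagonal dominance gives $Q_t(w)\ge|w|_2^2/2$. With (8) and (9), this yields

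$$\|u\|^2\le C\rho^k|u|_1^2\quad(u\text{ neutral, of diameter }\rho),\qquad|w|_2^2\le\kappa\|w\|^2\quad(w\in W).\tag{10}$$

**Lemma A.1.** *Let $g$ be entire and real on $\mathbb R$, with $|g(\zeta)|\le A$ for $|\zeta|\le2$. For integers $M\ge1$ and $0\le r\le p+1$,*

$$\max_{[0,1]}|g|\le CM^{2r+2}\Big(\int_0^1t^r|g(t)|\,dt+2^{-M}A\Big).$$

*Proof.* By Cauchy's estimates, the Taylor polynomial $P$ of degree $M$ satisfies $|g-P|\le2^{-M}A$ on $[0,1]$. Markov's polynomial inequality gives $\max|P'|\le2M^2\max|P|$ on $[0,1]$. Hence $|P|\ge\frac12\max|P|$ on a subinterval of length $1/(4M^2)$. The integral of $t^r$ over this subinterval is at least $(4M^2)^{-r-1}/(r+1)$. ∎

## B Related Works

**Solvers for kernel systems**: Alman et al. (2020) relate solving to multiplying for Laplacians of geometric graphs, using spectral sparsifiers. The matrix in (1) is not a Laplacian. Angleitner et al. (2021) show that polyharmonic inverses admit hierarchical-matrix approximations in fixed dimension. Dereziński et al. (2025) solve regularized systems in time $\tilde O(N^2+d_\lambda^\omega)$, where the effective dimension $d_\lambda$ is the full rank for interpolation. Indyk et al. (2025) obtain subquadratic signed Gaussian sums under a sparsity assumption.

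**Origins of the tools**: Our tree combines spill trees (Liu et al., 2004) with random-projection hashing (Datar et al., 2004). Averaging over random partitions to avoid dimensional constants follows the idea of Lee & Naor (2005). Preconditioning in expectation is due to Cohen et al. (2014).

The inner iteration is that of Strohmer & Vershynin (2009), and Kelner et al. (2013) used it with tree-based moves. Our coarse bases resemble gamblets (Owhadi, 2017) and samplets (Harbrecht & Multerer, 2022). Dyadic batching is standard for online convolutions (Hairer et al., 1985). The sources for Appendices E and F are named there.

## C Stability of the Random Tree

We prove Theorem 4.1.

### C.1 The Tree Is Usually Good

At each depth, a given center falls in a transition zone of $\sigma_0$ with probability at most $4\tau$, independently across depths. The expected number of leaves that hold it is therefore at most $(1+4\tau)^J\le e^{1/4}$. By Markov's inequality, the size condition fails with probability less than $0.07$.

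Consider two centers at distance $\rho$. Let $j$ be the first depth with $s_j<\rho$, so that $j\ge h$. At each depth $i\in(j-h,j]$, their phases differ by a centered Gaussian of standard deviation $\rho/s_i\ge1/2$.

Modulo $1$, this difference has density at least $1-2\sum_{l\ge1}e^{-\pi^2l^2/2}>0.98$. The phase of the first center is uniform and independent of the difference. So the two centers fall on opposite plateaus of $\sigma_0$ with probability at least $2\cdot0.98\cdot(3/8)^2>1/4$. Once this happens, they share no further node.

The radius condition therefore fails with probability at most $N^2(3/4)^h\le1/16$. A tree can be drawn and tested in $\kappa nN$ operations, by stopping as soon as a level becomes too large.

### C.2 The Deterministic Properties

If $u$ is neutral, then $\Pi_au=0$ and $K_a(u)=\|u\|^2$ for every node $a$. This proves Property 3. Together with Cauchy–Schwarz for the $\lambda$ term, it also proves Property 1.

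In the variable $\xi=(x-x_a)/s_a$, the Lagrange polynomials of the auxiliary points are

$$\ell_\beta(\xi)=\binom{p-\sum_i\xi_i}{p-|\beta|_1}\prod_i\binom{\xi_i}{\beta_i}.$$

The weights of $\Pi_au$ are the numbers $u(\ell_\beta)$. The absolute values of the coefficients of each $\ell_\beta$ sum to at most $(n+2p)^p\le CL$.

Let $b$ be a child of $a$. Then $\Pi_au=\Pi_a\Pi_bu$, and the atoms of $\Pi_bu$ lie within $(p+1)s_a$ of $x_a$. Hence $|\Pi_au|_1\le CL^2|\Pi_bu|_1$. Write

$$u-\Pi_au=(u-\Pi_bu)+(\Pi_bu-\Pi_au),$$

and apply (10) to the second term. Since $s_a\le2s_b$ and $|\Pi_bu|_1^2\le L|\Pi_bu|_2^2$, we get $K_a(u)\le CL^5K_b(u)$.

Property 2 follows, because

$$\|u\|_a^2=\|u_{a0}\|_{a0}^2+\|u_{a1}\|_{a1}^2+K_a(\bar u_{a0}+\bar u_{a1}).$$

### C.3 Comparison with a Stationary Energy

Define the translation-invariant form

$$\mathcal R_s(u)=\int_0^\infty Q_t(u)\max(t,s^{-2})^{-1-k/2}\,dt.$$

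**Lemma C.1.** *If $u$ is supported within distance $s_a$ of $x_a$, then for every integer $M\ge1$,*

$$K_a(u)\le C(LM)^C\big(\mathcal R_{s_a}(u)+2^{-M}s_a^k|u|_1^2\big).$$

*Proof.* Both sides scale in the same way, so take $x_a=0$ and $s_a=1$. Write $\mathcal E(u)=\mathcal R_1(u)+2^{-M}|u|_1^2$.

For $|\beta|_1\le p$, put $g(t)=u(x^\beta e^{-t|x|^2})^2$. By (7), we have $t^pg(t)\le p!\,Q_t(u)$ on $[0,1]$. Lemma A.1, with $r=p$ and $A=e^4|u|_1^2$, gives $u(x^\beta)^2=g(0)\le CM^{2p+2}\mathcal E(u)$. Therefore

$$|\Pi_au|_1^2\le CL^4M^{2p+2}\mathcal E(u).\tag{11}$$

The charge $v=u-\Pi_au$ is neutral and lies in the ball of radius $p+1$. So $g(t)=Q_t(v)/t^{p+1}$ is entire, and it is bounded by $C|v|_1^2$ for $|t|\le2$. Since $p-k/2>-1$, Lemma A.1 with $r=p+1$ gives

$$\int_0^1Q_t(v)\,t^{-1-k/2}dt\le C\max_{[0,1]}g\le CM^{2p+4}\mathcal E(v).$$

The integral over $t\ge1$ is at most $\mathcal R_1(v)$. By (9), $\|v\|^2\le CM^{2p+4}\mathcal E(v)$. Finally, $\mathcal E(v)\le2\mathcal E(u)+C|\Pi_au|_1^2$, and (11) completes the proof. ∎

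### C.4 Averaging over the Tree

Let $\pi_l=|\hat\sigma_0(l)|^2+|\hat\sigma_1(l)|^2$ for $l\in\mathbb Z$. By Parseval's identity,

$$\sum_l\pi_l\le1,\qquad\sum_l\pi_l\,l^{2(p+2)}\le CJ^{2(p+2)}.$$

Averaging first over the $\vartheta_i$ and then over the $\gamma_i$ gives

$$\mathbb E\sum_{a\in\{0,1\}^j}\phi_a(x)\phi_a(x')=\prod_{i\le j}\sum_{l}\pi_le^{-2\pi^2l^2|x-x'|^2/s_i^2}=\int e^{-z|x-x'|^2}\,d\nu_j(z).$$

Here $\nu_j$ is a convolution of $j$ sub-probability measures on $[0,\infty)$. Since $s_i\ge s_j$, Minkowski's inequality gives

$$\int(1+zs_j^2)^{p+2}\,d\nu_j(z)\le(1+CJ^3)^{p+2}\le\kappa.$$

We have $t+z\le(1+zs_j^2)\max(t,s_j^{-2})$ and $1+k/2<p+2$. Using $Q_t\ge0$ and (9), we obtain

$$\begin{aligned}\mathbb E\sum_{a\in\{0,1\}^j}\mathcal R_{s_j}(\phi_aw)&=\iint Q_{t+z}(w)\max(t,s_j^{-2})^{-1-k/2}\,dt\,d\nu_j(z)\\&\le\int(1+zs_j^2)^{p+2}\int_0^\infty Q_{t+z}(w)(t+z)^{-1-k/2}\,dt\,d\nu_j(z)\\&\le\kappa\|w\|^2.\end{aligned}$$

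At each depth, $\sum_a|\phi_aw|_1^2\le|w|_1^2$. By (10), we can choose $M\le CH$ so that $2^{-M}\Delta^k|w|_1^2\le\|w\|^2$. Apply Lemma C.1 on the good event and sum over the depths. This bounds the expectation of the first term of (4), restricted to that event, by $\kappa\|w\|^2$.

The second term of (4) contributes at most $e^{1/4}\lambda|w|_2^2$, by C.1. Dividing by $\Pr(\text{good})\ge3/4$ proves (5). ∎

## D Correctness of the Solver

In D.1–D.3 the tree is good and fixed, and $N_a$ is the number of leaves below $a$.

### D.1 Products in the Tree Energy

A *product* at a node $a$ receives $u,v_1,\dots,v_r\in V_a$. It returns each $F_a(u,v_i)$ with error at most $\eta_1\|u\|_a\|v_i\|_a$. Its size is the total support of its input.

**Lemma D.1.** *A product of size $S$, with $\eta_1=\kappa\eta$, can be computed by $\eta$-evaluations of total size $\kappa S$ and $\kappa nS$ further operations.*

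*Proof.* At every node $b$ with $u_b\ne0$, make one evaluation. Its source is $\bar u_b-\Pi_b\bar u_b$. Its other arguments are the corresponding charges of those $v_i$ that do not vanish below $b$. The other terms of (4) are computed exactly. The evaluations at one depth have total size at most $(L+1)S$.

At a leaf, $K_b(\bar u_b)=s_J^ku_b^2$. Hence $|u_b|_2\le C\|u_b\|_b$ at every node, and

$$\|\bar u_b-\Pi_b\bar u_b\|\le\|u_b\|_b,\qquad|\bar u_b-\Pi_b\bar u_b|_1\le C\sqrt{NL}\,\|u_b\|_b.$$

The error at $b$ is thus at most $CL\eta\|u_b\|_b\|(v_i)_b\|_b$. At each depth, $\sum_b\|u_b\|_b^2\le\|u\|_a^2$. Cauchy–Schwarz and a sum over the depths finish the proof. ∎

### D.2 Batched Kaczmarz Iteration

Call $\psi_1,\dots,\psi_M\in W_a$ a set of *$\Theta$-moves*, where $\Theta\ge1$, if $\|\psi_i\|_a\le1$ and every $v\in W_a$ can be written as $\sum_i\theta_i\psi_i$ with $|\theta|_2^2\le\Theta\|v\|_a^2$. If $W_a=\{0\}$, there is nothing to solve.

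**Lemma D.2.** *Suppose we have $\Theta$-moves. Let $u^*\in W_a$ and $R\ge\|u^*\|_a$, and suppose we know numbers $g_i$ with $|g_i-F_a(u^*,\psi_i)|\le\eta_1R$. For $\delta',\rho\in(0,1)$, let $T$ be the least power of two above $M\Theta\ln(4/(\delta'^2\rho))$. Assume that*

$$14\,\eta_1\sqrt T\log_2T\le\delta'.$$

*Then, with probability at least $1-\rho$, we can find $u\in W_a$ with $\|u-u^*\|_a\le\delta'R$. The products used have expected total size at most $(T/M)\log_2T\sum_i|\operatorname{supp}\psi_i|$.*

*Proof.* Draw independent uniform indices $i_0,\dots,i_{T-1}$ in advance.

*The exact iteration.* Put $z_0=0$ and $z_{t+1}=z_t+F_a(u^*-z_t,\psi_{i_t})\psi_{i_t}$. The errors $e_t=u^*-z_t$ satisfy

$$\|e_{t+1}\|_a^2\le\|e_t\|_a^2-F_a(e_t,\psi_{i_t})^2.$$

Expanding $e\in W_a$ in the moves and applying Cauchy–Schwarz gives $\sum_iF_a(e,\psi_i)^2\ge\|e\|_a^2/\Theta$. Hence $\mathbb E\|e_T\|_a^2\le e^{-T/(M\Theta)}R^2$. So $\|e_T\|_a\le\delta'R/2$ with probability at least $1-\rho$. Also, $\|z_t\|_a\le2R$ for all $t$.

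*The computed iteration.* We run the same recursion for $u_t$, using $g_{i_t}$ and an estimate of $F_a(u_t,\psi_{i_t})$. Whenever the left half $[t_1,t_2)$ of a dyadic interval of steps is finished, we make one product. Its first argument is $u_{t_2}-u_{t_1}$, and its other arguments are the moves of the right half.

By the binary expansion of $t$, the number $F_a(u_t,\psi_{i_t})$ is a sum of at most $\log_2T$ quantities already estimated in this way. Each drawn move takes part in $\log_2T$ products, which gives the size bound.

*Comparison.* Let $\xi_t$ be the error in the estimate of $F_a(u^*-u_t,\psi_{i_t})$. Put $d_t=u_t-z_t$ and $\alpha_t=F_a(d_t,\psi_{i_t})$. Then $d_{t+1}=d_t-(\alpha_t-\xi_t)\psi_{i_t}$, so

$$\|d_{t+1}\|_a^2\le\|d_t\|_a^2-2\alpha_t(\alpha_t-\xi_t)+(\alpha_t-\xi_t)^2\le\|d_t\|_a^2+\xi_t^2.$$

As long as $\|d_s\|_a\le R$ for all $s\le t$, we have $\|u_s\|_a\le3R$, and hence $|\xi_t|\le\eta_1R(1+6\log_2T)$. By induction, $\|d_t\|_a\le7\eta_1R\sqrt T\log_2T\le\delta'R/2$ for all $t\le T$. This comparison holds for every realization, so the errors may depend on the drawn indices. ∎

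### D.3 Constructing the Moves

A *coarse basis* at a node $b$ is a list $\chi_1,\dots,\chi_r\in V_b$ with $\|\chi_i\|_b\le2$ and the following property. For each $u\in V_b$ there is a unique $\theta$ with $u-\sum_i\theta_i\chi_i\in W_b$, and this $\theta$ satisfies $|\theta|_2\le2\|u\|_b$.

Necessarily $r\le L$. Write $E_bu=\sum_i\theta_i\chi_i$. This vector is computed exactly from the moments of $\bar u$, and $\|E_bu\|_b\le4\sqrt L\|u\|_b$. At a leaf, one unit vector is a coarse basis and $E_b=I$.

Suppose the children of $b$ have coarse bases. Let $Z_b$ be the matrix whose columns are their vectors, at most $2L$ in all. By Property 2,

$$\|Z_b\theta\|_b\le\Gamma_1|\theta|_2,\qquad\Gamma_1=2\sqrt{2L\Gamma}.$$

For $u\in V_b$, define $\theta^b(u)$ by $Z_b\theta^b(u)=E_{b0}u_{b0}+E_{b1}u_{b1}$. Then

$$u-Z_b\theta^b(u)\in W_b,\qquad|\theta^b(u)|_2\le2\|u\|_b.\tag{12}$$

Let $\mathcal N_b=\{\theta:Z_b\theta\in W_b\}$. This space is also computed from moments.

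**Lemma D.3.** *Let $a$ be an internal node whose proper descendants all have coarse bases. In $\kappa nN_a$ operations one can construct $\kappa$-moves for $W_a$, whose number and total support are at most $2LJN_a$.*

*Proof.* Take the images under $Z_a$ of an orthonormal basis of $\mathcal N_a$. For each internal proper descendant $b$, also take the columns of $(I-E_b)Z_b$. All these vectors lie in $W_a$. Each node $b$ contributes at most $2L$ vectors of support at most $N_b$. By the bounds above and Property 3, their $\|\cdot\|_a$-norms are at most a known $\kappa$.

Let $v\in W_a$. Since $E_bZ_b\theta^b(v_b)=E_bv_b$, the following sum over internal proper descendants telescopes:

$$v=Z_a\theta^a(v)+\sum_b(I-E_b)Z_b\theta^b(v_b).$$

By (12), $\theta^a(v)\in\mathcal N_a$, and the squared coefficients sum to at most $4J\|v\|_a^2$. Dividing all the vectors by their common norm bound gives $\kappa$-moves. ∎

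**Lemma D.4.** *Under the same hypothesis, let $\eta_1\le\delta'=1/(56L\Gamma_1^2)$. A coarse basis at $a$ is obtained from at most $L$ successful calls of Lemma D.2 with accuracy $\delta'$, further products of total size $\kappa N_a$, and $\kappa nN_a$ operations.*

*Proof.* Let $e_1,\dots,e_r$ be an orthonormal basis of $\mathcal N_a^\perp$, and put $q_i=Z_ae_i$. By (12), the $q_i$ form a basis of $V_a$ modulo $W_a$. Let $u_i^*$ be the $F_a$-orthogonal projection of $q_i$ onto $W_a$, and put $f_i=q_i-u_i^*$.

One product gives the numbers $F_a(q_i,\psi_j)=F_a(u_i^*,\psi_j)$. Lemma D.2 with $R=\Gamma_1$ then yields $\tilde f_i\in f_i+W_a$ with $\|\tilde f_i-f_i\|_a\le\delta'\Gamma_1$.

The Gram matrix $G$ of the $f_i$ satisfies $G\succeq I/4$. To see this, let $u=\sum_i\alpha_if_i$. Then $\theta^a(u)-\sum_i\alpha_ie_i\in\mathcal N_a$, so $|\alpha|_2\le|\theta^a(u)|_2\le2\|u\|_a$.

Products among the $\tilde f_i$ give a symmetric matrix $\tilde G$ whose entries differ from those of $G$ by at most $(3\delta'+4\eta_1)\Gamma_1^2$. Thus $\|\tilde G-G\|\le1/8$, and $\frac12G\preceq\tilde G\preceq\frac32G$.

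Factor $\tilde G=U^{\mathsf T}U$, and let the $\chi_i$ be the columns of $[\tilde f_1\cdots\tilde f_r]U^{-1}$. Modulo $W_a$, they equal the columns of $[f_1\cdots f_r]U^{-1}$. These columns span the orthogonal complement of $W_a$, and their Gram matrix lies between $\frac23I$ and $2I$. This gives the coefficient bound. Since $\|U^{-1}\|\le\sqrt8$, we also have

$$\|\chi_i\|_a\le\sqrt2+\sqrt{8L}\,\delta'\Gamma_1\le2.\qquad∎$$

Lemma D.4 restores the same constants at every node, so losses do not accumulate with depth.

**Proof of Theorem 4.2.** Build coarse bases from the leaves upward, and then the moves for $W_o$. Put $e=w^*-w$. By (6) and Property 1, $\|u^*\|_o\le\|e\|_\lambda$. By (2),

$$F_o(u^*,\psi_i)=\bar\psi_i\cdot y-\lambda\,w\cdot\bar\psi_i-\langle w,\bar\psi_i\rangle.$$

One evaluation gives all these numbers within $\kappa\eta\|w\|$, by (10) and the bound $|\bar\psi_i|_1\le C\sqrt N$. Apply Lemma D.2 with accuracy $\delta$ and $R=\|e\|_\lambda+\|w\|_\lambda$.

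There are at most $\kappa N$ calls of Lemma D.2 in total. Run each with $\rho=\delta/(\kappa N)$. Then $T/M\le\kappa$ and $T\le\kappa N$ in every call. All conditions on $\eta_1$ therefore hold for $\eta=\varepsilon/(\kappa\sqrt N)$ with a large enough $\kappa$.

The products at a node $a$ have expected total size $\kappa N_a$, and $\sum_aN_a\le20N(J+1)$. Lemma D.1 converts them into evaluations. ∎

### D.4 Proof of Theorem 2.1

Consider one round, with error $e=w^*-w$. If $e=0$, then $u^*=0$. Otherwise, (6) and Property 1 give

$$\|e-\bar u^*\|_\lambda^2=\|e\|_\lambda^2-2\|u^*\|_o^2+\|\bar u^*\|_\lambda^2\le\|e\|_\lambda^2-\|u^*\|_o^2.$$

Taking $v=\iota e$ in (6) gives $\|e\|_\lambda^2\le\|u^*\|_o\|\iota e\|_o$. The tree is independent of $e$. So (5) and Jensen's inequality yield

$$\mathbb E\|u^*\|_o^2\ge\frac{\|e\|_\lambda^2}{\kappa_0},\qquad\mathbb E\|e-\bar u^*\|_\lambda\le\Big(1-\frac1{2\kappa_0}\Big)\|e\|_\lambda.$$

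When Theorem 4.2 succeeds, using $u$ in place of $u^*$ adds at most $\delta(2\|e\|_\lambda+\|w^*\|_\lambda)$ to the error. Let $\epsilon_j$ be the expected error after $j$ rounds, counted as zero once any round has failed. Then

$$\epsilon_{j+1}\le\Big(1-\frac1{4\kappa_0}\Big)\epsilon_j+\delta\|w^*\|_\lambda.$$

After $\lceil4\kappa_0\ln(100/\varepsilon)\rceil$ rounds, $\epsilon_j\le\varepsilon\|w^*\|_\lambda/50$. By Markov's inequality, the probability that all rounds succeed but (3) fails is at most $0.02$. Some round fails with probability at most $0.03$. Stopping when either cost exceeds $40$ times its expected bound adds at most $0.05$.

All evaluated atoms lie in the translates $X+s_j\beta$ with $|\beta|_1\le p$. Each evaluated charge uses at most $L$ points outside $X$. ∎

## E Evaluation Routines

We prove Theorem 3.1 by bounding the cost of an evaluation of size $S$. Direct summation costs $O(n(N+L)S)$, which proves (a).

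### E.1 Reduction to Gaussians

We use Theorem 5.1 of Trefethen & Weideman (2014). Let $f$ be analytic in the strip $|\operatorname{Im}z|<b$, tend uniformly to zero there, and have $L^1$ norm at most $A$ on each horizontal line. Then the trapezoidal rule with step $s$ computes $\int_{\mathbb R}f$ within $2A/(e^{2\pi b/s}-1)$.

Substitute $t=e^z$ in (9). By (8), the theorem applies with $b=\pi/2$ and $A=C\Delta^k|u|_1|v|_1$, and the integrand decays exponentially at both ends. Take a step of order $1/H$ and truncate to $|z|=O(H)$. For any constant $C_1$, we obtain

$$\Big|\langle u,v\rangle-\sum_lb_lQ_{t_l}(u,v)\Big|\le e^{-C_1H}|u|_1|v|_1.\tag{13}$$

There are $O(H^2)$ terms, and $0<b_l,t_l\le e^{O(H)}$.

Let $H'$ be a large constant multiple of $H$. Since $\eta/N\ge e^{-O(H)}$, it suffices to compute each $Q_t(u,v)$ within

$$\eta\sqrt{Q_t(u)Q_t(v)}+e^{-H'/4}|u|_1|v|_1.\tag{14}$$

Indeed, by Cauchy–Schwarz, (13) and (10), the first terms sum to at most $\eta\|u\|\|v\|+C\Delta^{k/2}e^{-C_1H/2}|u|_1|v|_1$. From now on we rescale so that $t=1$.

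### E.2 Low Intrinsic Dimension

We adapt the improved fast Gauss transform of Yang et al. (2003). Treat each pair of translates of $X$ separately, so that the points involved have doubling dimension $O(d)$.

Fix $\alpha\ge1$. Choose a maximal $e^{-\alpha}$-separated subset, and assign each point to a net point within distance $e^{-\alpha}$. Discard pairs of clusters whose net points are farther apart than $\sqrt{H'}+1$. The kernel is at most $e^{-H'}$ on such pairs. Each cluster keeps $(He^\alpha)^{O(d)}$ partners.

The net and the partner lists are built top-down over $O(H+\alpha)$ dyadic radii, as in Krauthgamer & Lee (2004). At radius $r$, keep a net and all pairs of net points within $\Lambda r$, where $\Lambda=8+(\sqrt{H'}+1)e^\alpha$. Points within $\Lambda r/2$ of each other lie in the same cluster or in a listed pair. So the next level is found by searching only those pairs, in $nS\Lambda^{O(d)}$ operations.

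For points $x,x'$ with net points $z,z'$,

$$e^{-|x-x'|^2}=e^{|z-z'|^2}\,e^{-|x-z'|^2}\,e^{-|x'-z|^2}\,e^{2(x-z)\cdot(x'-z')}.$$

The last exponent is at most $e^{-\alpha}$ in absolute value. Its Taylor expansion of degree $q=\lfloor(H'+2)/\alpha\rfloor$ has relative error at most $e^{-H'}$. The expansion separates $x$ from $x'$ using

$$\binom{n+q}{q}\le\min\{(n+1)^q,(q+1)^n\}$$

monomials. The evaluation therefore costs $\kappa nS(He^\alpha)^{O(d)}\binom{n+q}q$.

Taking $\alpha=1+\sqrt{H\ln(2n)/d}$ gives the first bound in (b). For fixed $n$, take $\alpha=1$ and $d=O(n)$. ∎

### E.3 Arbitrary Centers

We use CountSketch (Charikar et al., 2002) recursively, as in Ahle et al. (2020). A left and a right sketch are combined in the pattern of the tensor-train tangent projector (Lubich et al., 2015). The result is applied by fast matrix multiplication, as in Karppa et al. (2018).

**Features.** For $\xi\in\mathbb R$ and $j\in\mathbb Z$, put

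$$g(\xi)_j=\Big(\frac4{\pi H'}\Big)^{1/4}e^{-2(\xi-j/\sqrt{H'})^2}$$

if $|\xi-j/\sqrt{H'}|\le\sqrt{H'}$, and $g(\xi)_j=0$ otherwise. This vector has $O(H)$ nonzero entries. Poisson summation gives $g(\xi)\cdot g(\xi')=e^{-(\xi-\xi')^2}+O(e^{-H'})$.

Let $\Phi(x)=g(x^1)\otimes\dots\otimes g(x^n)$, $U=u(\Phi)$ and $V=v(\Phi)$. Then $\Phi(x)\cdot\Phi(x')=e^{-|x-x'|^2}+O(ne^{-H'})$. By (14), it suffices to estimate $U\cdot V$ within $\eta|U||V|$.

**The sketch.** A CountSketch matrix $\mathsf S$ with $r$ rows has one random sign in each column, placed independently in a uniform row. The matrix $\mathsf E=\mathsf S^{\mathsf T}\mathsf S-I$ has mean zero. For every matrix $M$,

$$\mathbb E\,(\operatorname{tr}\mathsf EM)^2=\frac1r\sum_{i<j}(M_{ij}+M_{ji})^2\le\frac2r\|M\|_F^2.\tag{15}$$

Take $r=\lceil5n/\eta\rceil$ and independent sketches $\mathsf S_l,\mathsf S'_l$. Define

$$A_0=B_{n+1}=1,\qquad A_l=\mathsf S_l(A_{l-1}\otimes I),\qquad B_l=\mathsf S'_l(I\otimes B_{l+1}).$$

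For $i<j$, put $Z_{i,j}=A_i^{\mathsf T}A_i\otimes I\otimes B_j^{\mathsf T}B_j$, where the identity acts on the factors strictly between $i$ and $j$. Our estimate is $V\cdot ZU$, with

$$Z=\sum_{l=1}^nZ_{l-1,l+1}-\sum_{l=1}^{n-1}Z_{l,l+1}.$$

**Variance.** Let $Y_{ij}=A_{i-1}\otimes I\otimes B_{j+1}$. Telescoping in both indices gives

$$I-Z=\sum_{1\le i<j\le n}\big(Z_{i,j}-Z_{i-1,j}-Z_{i,j+1}+Z_{i-1,j+1}\big)=\sum_{i<j}Y_{ij}^{\mathsf T}(\mathsf E_i\otimes I\otimes\mathsf E'_j)Y_{ij}.$$

Distinct terms are uncorrelated. To see this, average over the left sketch with the larger index $i$. If the indices $i$ agree, average over the right sketch with the smaller index $j$.

Contracting $Y_{ij}U$ with $Y_{ij}V$ over the middle factors gives a four-index tensor of norm at most $|Y_{ij}U||Y_{ij}V|$. Applying (15) twice, the $(i,j)$ term has second moment at most $4r^{-2}\,\mathbb E\big[|Y_{ij}U|^2|Y_{ij}V|^2\big]$.

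By (15), each sketch multiplies the expected fourth power of a norm by at most $1+2/r$. Hence $\mathbb E|Y_{ij}U|^4\le e|U|^4$, and Cauchy–Schwarz gives

$$\mathbb E\,(V\cdot ZU-V\cdot U)^2\le6n^2r^{-2}|U|^2|V|^2.$$

The required accuracy thus holds with probability more than $3/4$. Taking medians over $O(H)$ fresh repetitions makes all $\kappa N$ outputs correct with probability at least $0.9$.

**Cost.** The vectors $\mathsf a_l(x)=A_l\bigotimes_{i\le l}g(x^i)$ and $\mathsf b_l(x)=B_l\bigotimes_{i\ge l}g(x^i)$ cost $\kappa nr$ operations per point. We have

$$\Phi(x')\cdot Z_{l,l+1}U=\mathsf a_l(x')^{\mathsf T}\Big(\sum_iu_i\,\mathsf a_l(x_i)\,\mathsf b_{l+1}(x_i)^{\mathsf T}\Big)\mathsf b_{l+1}(x').$$

If $S\ge r$, two blocked matrix products give these numbers for all targets $x'$ in $O(Sr^{\omega-1})$ operations. If $S<r$, form the two $S\times S$ Gram matrices instead, at cost $O(rS^{\omega-1})\le O(Sr^{\omega-1})$.

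For $Z_{l-1,l+1}$, do the same separately for each coordinate of the $l$-th factor. Each point takes part in $O(H)$ of these computations. An evaluation therefore costs $\kappa nS(n/\eta)^{\omega-1}$. With total size $\kappa N$ and $\eta=\varepsilon/(\kappa\sqrt N)$, this proves (c). ∎

## F Optimality of the Quadratic Bound

We prove Theorem 3.2. Reductions from orthogonal vectors to kernel problems originate with Backurs et al. (2017). Recovering a histogram of distances from kernel sums follows Alman et al. (2020).

Let $\mathcal A,\mathcal B\subset\{0,1\}^D$ have $N$ elements each, with $D=\lceil c\log N\rceil$. Exponents written $O(1)$ below may depend on $c$. Let $h_j$ be the number of pairs with $a\cdot b=D-j$. We must decide whether $h_D>0$.

Let $\varpi=\sum_{l=0}^{p+1}(-1)^l\binom{p+1}l\delta_l$, a neutral charge on $\mathbb R$. For $0\le i\le D$, let $z_i\in\{0,1\}^{2D+2}$ have $2i+2$ ones. Define

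$$u=\sum_{a\in\mathcal A}\delta_{(a,\,\mathbf 1-a,\,0,\,0)}\otimes\varpi,\qquad v_i=\sum_{b\in\mathcal B}\delta_{(b,\,0,\,\mathbf 1-b,\,z_i)}\otimes\varpi.$$

These charges are neutral, and $u$ and $v_i$ have disjoint supports. Together they use $O(N)$ integer points in dimension $O(D)$, of diameter $O(\sqrt D)$.

**Evaluations determine the histogram.** By (9), $\langle u,v_i\rangle=\sum_jM_{ij}h_j$, where

$$M_{ij}=C_k\int_0^\infty e^{-2t(i+j+1)}Q_t(\varpi)\,t^{-1-k/2}\,dt.$$

Restricting the integral to $1\le t\le2$ gives

$$\theta^{\mathsf T}M\theta\ge C^{-1}\int_{e^{-4}}^{e^{-2}}\Big(\sum_j\theta_jz^j\Big)^2dz\ge C^{-D-1}|\theta|_2^2.$$

The last step holds because the orthonormal Legendre polynomials of this interval, up to degree $D$, have coefficients at most $C^{D+1}$. So the integers $h_j$ are determined by the numbers $\langle u,v_i\rangle$ known to accuracy $N^{-O(1)}$.

**Fitting gives the evaluations.** Take the atoms of $u$ and $v_i$ as centers, and take $y=u$ as labels. Let $\mathbf A$ be the kernel matrix compressed to $W$. By (10), $0\preceq\mathbf A\preceq\Lambda I$ with $\Lambda=N^{O(1)}$. We have $w^*=(\mathbf A+\lambda I)^{-1}u$, and so

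$$\lambda^2w^*=\lambda u-\mathbf Au+\mathbf A^2(\mathbf A+\lambda I)^{-1}u.$$

If $w$ satisfies (3), then $|w-w^*|_2\le\varepsilon|u|_2/\lambda$. Since $v_i\cdot u=0$,

$$\big|\lambda^2\,v_i\cdot w+\langle u,v_i\rangle\big|\le\big(\Lambda^2/\lambda+\varepsilon\lambda\big)\,|u|_2|v_i|_2.$$

Choose $\lambda$ to be a large power of $N$, and $\varepsilon=\lambda^{-2}$. Then $n$ and $H$ are $O(\log N)$. Taking medians over $O(\log N)$ fits for each $i$, we recover the histogram with high probability.

A solver using $N^{2-\gamma}(nH)^{O(1)}$ operations, where we may assume $\gamma<1$, would therefore decide orthogonal vectors in $O(N^{2-\gamma/2})$ operations for every $c$. This contradicts the conjecture. ∎
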